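\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 3pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sat}{sat}

\title{Adaptive input-to-output stabilization with parameter-independent\\ gain, residual and settling time for analytic strict-feedback systems}
\author{Claude}
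\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Robust adaptive controllers can steer an output to a prescribed neighborhood of zero for all values of the unknown parameters. For large parameters, however, the output may leave this neighborhood again at arbitrarily late times. We show that this can be prevented for linearly parameterized strict-feedback systems with measured state, known input coefficients and analytic regressors. Given $\eps,\gamma,T>0$, we construct a time-invariant, locally Lipschitz, finite-dimensional controller with the following property. From every initial state of the plant and of the controller, the first state at any time $t\ge T$ is bounded by $\eps$ plus $\gamma$ times the size of the disturbance and of the parameter variation on $[t-T,t]$. No bound on the parameters or on the disturbance is used, and all states are bounded whenever these two signals are. For merely smooth regressors, we obtain uniform convergence to $[-\eps,\eps]$ for every constant parameter, with a parameter-dependent disturbance gain. The output is kept in a small permanent oscillation, which we prove to be unavoidable in general. For scalar plants whose unknown nonlinearity has arbitrary amplitude and quasi-convex modulus, we show that parameter-independent performance is achievable if and only if a doubling inequality holds.

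\section{Introduction}

The purpose of adaptation is to obtain, after a transient, a performance that does not depend on the unknown parameters $\theta$. For nonlinear plants with no known bound on $\theta$, this is usually established only in the limit $t\to+\infty$, by LaSalle or Barb\u{a}lat arguments. Such arguments do not say when the transient is over, since they do not give convergence that is uniform over bounded sets of initial states \cite{OCS}. The output may stay small for a very long time and then burst. Related phenomena have long been known in adaptive control \cite{AND,TSA}. Input-to-Output Stability (IOS, \cite{SW}) is the property that excludes them.

Uniform convergence under adaptive control was obtained in \cite{KC} on a bounded set of states and parameter errors, fixed at the design stage, and $\mathcal{KL}$ estimates based on nonlinear damping were derived in \cite{KAK}. In the presence of a disturbance $d$, Deadzone-Adapted Disturbance Suppression (DADS, \cite{KK,KKA,KKbook}, with recent extensions in \cite{KK25,KAK26}) keeps all states bounded and ensures $\limsup_{t\to+\infty}|y(t)|\le\eps$ for an assignable $\eps$, whatever the size of $\theta$ and $d$. The uniform estimates of \cite{KK,KKA}, in contrast, contain an offset that grows with $|\theta|$. Chaillet, Karafyllis and Wang \cite[Section 4]{CKW} therefore asked, for a scalar plant under DADS control, for which values of $\theta$ the output $(|y|-\eps)^+$ is uniformly asymptotically stable, and for which it is IOS. They established both properties on restricted ranges of $\theta$. We will see that some restriction is inherent to this controller.

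The question behind theirs is whether another controller can give uniformity for \emph{all} $\theta$, without giving up bounded states. We answer it positively and show that even the convergence time can be made independent of $\theta$. For linearly parameterized strict-feedback systems with analytic regressors, known input coefficients and measured state, and for any $\eps,\gamma,T>0$, we construct a controller under which the first state $y$ satisfies
\begin{equation}\label{eq-main}
|y(t)|\le \eps+\gamma\left(\|d\|_{[t-T,t]}+\osc_{[t-T,t]}\theta\right),\quad\forall t\ge T,
\end{equation}
where $\osc$ measures the deviation of $\theta(\cdot)$ from a constant. Neither the size of $\theta$ nor the initial state appears in \eqref{eq-main}. The controller is time-invariant, locally Lipschitz and finite-dimensional, needs no initialization, and does not drift.

To our knowledge, the closest earlier result is \cite{KKAdelay}, where the gain and the residual are assigned for a scalar linear plant by means of delayed values of the state and of the input. Accuracy after a prescribed time is also provided by the switching controller of \cite{MD} for linear plants and by funnel control \cite{IRS}. These schemes are tied to an initial time, and the funnel feedback is singular on the boundary of the funnel. Fast identification and periodic probing have been used to approach ideal performance for linear plants \cite{FG,MIL}, in the latter case over a known compact parameter set. Our design borrows backstepping with nonlinear damping from \cite{KKK}, a single gain driven through a deadzone from \cite{IR,KK}, and the splitting of $\theta(\cdot)$ into a constant and a perturbation from \cite{CA}. The new ingredient is a test, run permanently, which can be passed only if the current gain dominates the uncertainty \emph{everywhere}, and not just where the state happens to be.

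In Section \ref{sec-main} we prove the main result for a class of uncertainties that need not be linearly parameterized. In Section \ref{sec-nec} we show that a controller that lets the output come to rest can be forced into late bursts, so that $\eps$ cannot be zero in general. We also characterize, for a class of scalar plants, the uncertainties for which parameter-independent performance is achievable. Section \ref{sec-adaptive} establishes \eqref{eq-main} and then treats arbitrary smooth regressors, including the plant of \cite{CKW}, for which we get an IOS-type estimate for every constant $\theta$, with a gain that depends on $\theta$. Our closed loops have no equilibrium, and we do not claim that the initial transient is small.

\vspace{3mm}
\textbf{Notation.} We write $|\cdot|$ for the maximum norm, $\bar x_i:=(x_1,\dots,x_i)$, $s^+:=\max\{s,0\}$ and $\sat(s):=\max\{-1,\min\{s,1\}\}$. Signals are measurable and locally essentially bounded. For an interval $I$, $\|d\|_I$ is the essential supremum of $|d|$ on $I$, $\|d\|_\infty:=\|d\|_{\Rp}$, and $\osc_I\theta:=\inf_\vartheta\|\theta-\vartheta\|_I$, the infimum being over constant vectors. The circle $\mathbb T:=\R/2\pi\mathbb Z$ is identified with the unit circle of $\R^2$. A function on $[1,+\infty)$ is \emph{admissible} if it is smooth, positive and non-decreasing. Every locally bounded function on $[1,+\infty)$ has an admissible majorant.

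\section{Output stability independent of the uncertainty}\label{sec-main}

Consider the system
\begin{equation}\label{eq-plant}
\dot x_i=x_{i+1}+F_i(\bar x_i)+\psi_i(\bar x_i)d_i,\quad i=1,\dots,n,\qquad y=x_1,
\end{equation}
where $x_{n+1}:=u$ is the control input and the weights $\psi_i:\R^i\to[1,+\infty)$ are smooth and known. The function $F_i$ is an unknown member of a known set $\cF_i$ of locally Lipschitz functions, each satisfying
\[
\|F_i\|:=\sup_{\bar x_i\in\R^i}\frac{|F_i(\bar x_i)|}{\psi_i(\bar x_i)}<+\infty .
\]
No bound on $\|F\|:=\max_i\|F_i\|$ or on $d$ is available.

\begin{definition}[Controller]\label{def-controller}
A \emph{controller} is a system $\dot w=g(x,w)$, $u=h(x,w)$, with $g$ and $h$ locally Lipschitz, whose state space $\Omega$ is a non-empty closed subset of a Euclidean space and is forward invariant for every continuous signal $x$. All initial states $(x(0),w(0))\in\R^n\times\Omega$ are allowed.
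\end{definition}

We assume that a large uncertainty is also large in some region that can be visited with a small output.

\begin{assumption}[Visibility]\label{ass-1}
For every $\eps>0$ there exist $R>0$ and $\eta,\kappa\in(0,1]$ with the following property. For each $i$ and each $F_i\in\cF_i$ there is $p\in\R^i$, with $|p_1|\le\eps$ and $|p|\le R$, such that
\begin{equation}\label{eq-vis}
|\bar x_i-p|\le\eta\quad\Rightarrow\quad |F_i(\bar x_i)|\ge\kappa\|F_i\|\,\psi_i(\bar x_i).
\end{equation}
\end{assumption}

The point $p$ may depend on $F_i$ and is not known to the controller. Finite-dimensional spaces of analytic functions satisfy this assumption: see Proposition \ref{prop-fd}.

\begin{theorem}[Assignment of residual, gain and settling time]\label{thm-1}
Let Assumption \ref{ass-1} hold and let $\eps,\gamma,T>0$. There exist a controller with state space $\Omega=[1,+\infty)\times\Rp\times\mathbb T^n\times\R^n$, a continuous function $V:\R^n\times\Omega\to\Rp$ and a non-decreasing function $M:\Rp\to\Rp$ such that, for all $F_i\in\cF_i$, all disturbances and all initial states, the closed-loop solution exists on $\Rp$ and satisfies the following.
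\begin{itemize}
\item[$i)$] $|y(t)|\le\eps+\gamma\|d\|_{[t-T,t]}$ for all $t\ge T$.
\item[$ii)$] $|y(t)|\le V(x(0),w(0))\exp(-4t/T)+\eps+\gamma\left(\|F\|+\|d\|_{[0,t]}\right)$ for all $t\ge0$.
\item[$iii)$] If $|x(0)|$, $|w(0)|$, $\|F\|$ and $\|d\|_\infty$ are at most $r$, then
\[
\sup_{t\ge0}|(x(t),w(t))|+\int_0^{+\infty}\left(|y(t)|-\eps\right)^+dt\le M(r),\qquad \limsup_{t\to+\infty}|y(t)|\le\eps .
\]
\end{itemize}
\end{theorem}

Items $ii)$ and $iii)$ are of the type guaranteed by DADS. Item $i)$ is the new one, and it rests on three mechanisms. First, nested oscillations carry the state through every possible location of the cube in \eqref{eq-vis}. Second, each virtual control has a moderate gain in a thin tube around this motion and a much larger gain outside. If the state stays in the tube during a sweep, then the moderate gain has overcome $F_i$ on the cube, and visibility implies that the large gain overcomes it everywhere. Third, each failed sweep raises the gain and shortens the next sweep, so that all sweeps up to the first successful one fit in $[0,T]$.

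\subsection{The controller}\label{sec-design}

Let $R,\eta,\kappa$ be given by Assumption \ref{ass-1} with $\eps/8$ in place of $\eps$, and set
\[
\delta:=\min\left\{\frac{\eps}{32},\frac\gamma4,\frac\eta8\right\},\qquad G(z):=\frac{4z^2}{T}.
\]
Fix a smooth $\chi:\R\to[0,1]$ with $\chi(s)=0$ for $|s|\le2\delta$ and $\chi(s)=1$ for $|s|\ge3\delta$. The controller state $w=(z,\zeta,\tau,\xi)$ consists of a gain $z\ge1$, an accumulator $\zeta\ge0$, phases $\tau\in\mathbb T^n$ and a rate-limited copy $\xi\in\R^n$ of the plant state.

Start from $\alpha_0:=0$, $A_1:=\eps/2$ and $N_0(z):=G(z+1)$. At step $i\in\{1,\dots,n\}$ we are given a smooth function $\alpha_{i-1}$ of $(\bar x_{i-1},\tau_1,\dots,\tau_{i-1},z)$ and admissible functions $A_i$ and $N_{i-1}$. We make the following choices, in this order.

\vspace{2mm}
\noindent\underline{(a) Frequency.} Let $Q_i:=4/\delta+G+4\pi N_{i-1}/A_i(1)$, $b_i(z):=\int_z^{+\infty}\frac{ds}{s^2Q_i(s)}$ and $\omega_i:=A_i/b_i$. Both $b_i$ and $|b_i'|$ are at most $1/Q_i$. Hence $\omega_i$ is admissible and
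\begin{equation}\label{eq-b}
b_i\le\frac\delta4,\qquad |b_i'|\,G\le1,\qquad \omega_i\ge4\pi N_{i-1}.
\end{equation}

\noindent\underline{(b) Error and damping.} Define
\begin{equation}\label{eq-e}
e_i:=x_i-\alpha_{i-1}-A_i(z)\sin\tau_i,
\end{equation}
and pick a smooth function $\rho_i(\bar x_i,z)$ such that, for all values of the phases,
\begin{equation}\label{eq-rho}
\rho_i\ge1+G+\psi_i+\sum_{j<i}\left|\frac{\partial e_i}{\partial x_j}\right|\left(|x_{j+1}|+\psi_j\right)+\sum_{j\le i}\left|\frac{\partial e_i}{\partial\tau_j}\right|\omega_j+\left|\frac{\partial e_i}{\partial z}\right|G .
\end{equation}

\noindent\underline{(c) Bounds in the tube.} Let $S_i(z)$ be the set of all $\bar x_i$ for which $|e_1|,\dots,|e_i|\le2\delta$ for some value of the phases. By \eqref{eq-e}, this set is bounded, locally uniformly in $z$. Choose successively admissible functions $U_i$, $A_{i+1}$, $\ell_i$ and $N_i$ with
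\begin{align*}
U_i(z)&\ge16z\sup_{S_i(z)}\rho_i(\cdot,z), & A_{i+1}&:=2(U_i+R+1),\\
\ell_i(z)&\ge G(z)+U_i(z)+A_{i+1}(z)+1+z\sup_{S_i(z)}\psi_i, & N_i(z)&:=2N_{i-1}(z)+\frac2\eta\,\ell_i(z+1).
\end{align*}

\noindent\underline{(d) Virtual control.} Let $B_i:=13N_i/\kappa$ and
\begin{equation}\label{eq-alpha}
\alpha_i:=-\frac8\delta\,\rho_i(\bar x_i,z)\Bigl(z+B_i(z)\chi(e_i)\Bigr)e_i .
\end{equation}

After step $n$, we apply $u=\alpha_n$ together with
\begin{equation}\label{eq-ctrl}
\dot z=G(z)\min\{\zeta,1\},\qquad \dot\zeta=-G(z)\zeta+W,\qquad \dot\tau_i=\omega_i(z),\qquad \dot\xi_i=\ell_i(z)\sat\left(\frac{x_i-\xi_i}{\delta}\right).
\end{equation}
Here $W:=\Lambda(z)\,H\,(E-\delta)^+$, where
\[
E:=\max_i\max\{|e_i|,|x_i-\xi_i|\},\qquad H:=\sum_{i=1}^n\left(\psi_i+|x_{i+1}|\right),\qquad \Lambda(z):=\frac8\delta\left(\frac{8N_n(z)}{\kappa}+\sum_{i=1}^n\omega_i(z+1)\right).
\]
This is a controller in the sense of Definition \ref{def-controller}, and $0\le\dot z\le G(z)$. The term $B_i\chi(e_i)$ vanishes in the tube, which is what allows $B_i$ to be chosen after $U_i$. In particular, by \eqref{eq-e} and \eqref{eq-alpha}, it holds for every $i$ that
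\begin{equation}\label{eq-tube}
\max_j|e_j|\le2\delta\quad\Rightarrow\quad|\alpha_i|\le U_i(z)\quad\text{and}\quad|x_{i+1}|+z\psi_i\le\ell_i(z)-G(z).
\end{equation}

\subsection{Analysis of the closed loop}

Throughout this subsection we consider a maximal closed-loop solution with $D:=\|d\|_\infty<+\infty$, and we let
\[
\mu_i:=1+D+\max_{j\le i}\|F_j\|.
\]
The oscillation injected in $x_{i+1}$ is larger than $\alpha_i$ in the tube, but its primitive is small. We therefore set $\tilde e_i:=e_i+b_{i+1}(z)\cos\tau_{i+1}$ for $i<n$, $\tilde e_n:=e_n$, and
\[
V:=\max_i|\tilde e_i|.
\]
By \eqref{eq-b} and \eqref{eq-e},
\begin{equation}\label{eq-y}
|\tilde e_i-e_i|\le\frac\delta4,\qquad |y|\le|e_1|+\frac\eps2\le V+\frac\delta4+\frac\eps2 .
\end{equation}

\begin{lemma}[Decay of the errors]\label{lem-decay}
The inequality $\dot V\le-G(z)V$ holds at almost all times at which one of the following conditions is met:
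\begin{itemize}
\item[$a)$] $V\ge\frac\delta2\max\{1,\mu_n/z\}$;
\item[$b)$] $V\ge4\delta(1+D)$ and $\mu_i\le B_i(z)(1+D)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For $j\le i$ we have $|F_j+\psi_jd_j|\le\psi_j\mu_i$. The chain rule and \eqref{eq-rho} thus give $|\dot e_i-x_{i+1}|+1\le\rho_i\mu_i$. For $i<n$, we have $x_{i+1}=e_{i+1}+\alpha_i+A_{i+1}\sin\tau_{i+1}$ and, by \eqref{eq-b}, the derivative of $b_{i+1}\cos\tau_{i+1}$ differs from $-A_{i+1}\sin\tau_{i+1}$ by at most $1$. With $e_{n+1}:=0$, it follows for all $i$ that
\[
|\dot{\tilde e}_i-\alpha_i|\le|e_{i+1}|+\rho_i\mu_i .
\]
At almost every time, $\dot V=\frac{d}{dt}|\tilde e_i|$ for any index $i$ with $|\tilde e_i|=V$. Fix such a time and index, and let $q:=z+B_i\chi(e_i)\ge1$. Both conditions imply $V\ge\delta/2$. By \eqref{eq-y}, $e_i$ then has the sign of $\tilde e_i$, $|e_i|\ge V/2$ and $|e_{i+1}|\le3V/2$. Therefore
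\[
\dot V\le-\frac4\delta\rho_iqV+\frac32V+\rho_i\mu_i .
\]
Both conditions also imply $\mu_i\le2qV/\delta$. Under $a)$, this is because $q\ge z$. Under $b)$, it is because $|e_i|\ge3\delta$, so that $q\ge B_i$. Hence $\dot V\le-(2\rho_i/\delta-3/2)V$, and we conclude using $\rho_i\ge1+G$ and $\delta\le1$.
\end{proof}

From now on we use the clock $s(t):=\int_0^tG(z(\sigma))d\sigma$. Over any time interval, the increase of $z$ is at most that of $s$.

\begin{lemma}[Absence of drift]\label{lem-drift}
The solution exists on $\Rp$ and satisfies items $ii)$ and $iii)$ of Theorem \ref{thm-1}.
\end{lemma}

\begin{proof}
Since $z\ge1$, Lemma \ref{lem-decay} $a)$ gives, on the interval of existence,
\begin{equation}\label{eq-V}
V(t)\le V(0)\exp(-4t/T)+\frac{\delta\mu_n}{2}.
\end{equation}
Let $r$ be as in item $iii)$. Then $\mu_n\le1+2r$, and $V$ is bounded in terms of $r$. It suffices to bound $z$. Indeed, on an interval $[0,t]$ on which $z\le\bar z$, the relations \eqref{eq-e} bound $x_1,\dots,x_n$ successively, and then $u$, in terms of $r$ and $\bar z$. The same follows for $\xi$, because $\xi_i$ moves towards $x_i$, then for $W$, and finally for $\zeta$.

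If $z$ never reaches $1+2r$, there is nothing more to prove. Otherwise, let $s_0$ be the value of the clock when it first does. Below, $L_1,L_2,L_3$ depend on $r$ only. By Lemma \ref{lem-decay} $a)$, there is $L_1$ such that $V\le\delta/2$, and thus $\max_i|e_i|\le\delta$, whenever $s\ge s_0+L_1$. As long as $s\le s_0+L_1$, we have $z\le1+2r+L_1$, hence $|x-\xi|\le L_2$ for some $L_2$. For $s\ge s_0+L_1$, \eqref{eq-tube} and $z\ge\mu_n$ give $|\dot x_i|\le\ell_i-G$, so that $\frac{d}{dt}|x_i-\xi_i|\le-G$ whenever $|x_i-\xi_i|\ge\delta$. Consequently $E\le\delta$ and $W=0$ for $s\ge s_0+L_1+L_2$. Until then, $z\le1+2r+L_1+L_2$, hence $\zeta\le L_3$ for some $L_3$. From then on, $\dot z+\dot\zeta\le0$. We get
\[
z\le1+2r+L_1+L_2+L_3
\]
on the whole interval of existence, whether or not the clock reaches the above values. The solution is therefore global and bounded in terms of $r$. Item $ii)$ follows from \eqref{eq-y}, \eqref{eq-V} and causality.

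Let $\bar z$ and $\bar\zeta$ be the bounds found for $z$ and $\zeta$. Since $G\zeta\le(1+\bar\zeta)\dot z$, integrating the equation for $\zeta$ gives $\int_0^{+\infty}W\,dt\le\bar\zeta+(1+\bar\zeta)\bar z$. Moreover $W\ge\Lambda(1)(|y|-\eps)^+$ by \eqref{eq-y}. This proves the integral bound in $iii)$. As $\dot y$ is essentially bounded, Barb\u{a}lat's lemma yields the asymptotic bound.
\end{proof}

The next lemma is the core of the proof. Its hypothesis involves only an integral of $W$. This matters because, when $F$ or $d$ is large, the state can leave the tube and return to it in an arbitrarily short time.

\begin{lemma}[A successful sweep bounds the uncertainty]\label{lem-test}
Let $J_0$ be a compact time interval over which $s$ increases by $1$, and let $z_0$ be the value of $z$ at its left endpoint. If $\int_{J_0}W\,dt<8$, then $E\le2\delta$ at some time in $J_0$, and
\[
\mu_i\le B_i(z_0)(1+D),\quad i=1,\dots,n.
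\]
\end{lemma}

\begin{proof}
We write $N_j$ for $N_j(z_0)$. On $J_0$ we have $z\in[z_0,z_0+1]$, so the length of $J_0$ is at least $1/N_0$. Call a time in $J_0$ \emph{good} if $E\le2\delta$, and let $\mathcal E$ be the set of the other times in $J_0$. On $\mathcal E$ we have $W\ge\delta\Lambda(z_0)H$. Hence $\nu:=\int_{\mathcal E}H\,dt$ satisfies
\begin{equation}\label{eq-nu}
\nu\le\frac{\kappa}{8N_n},\qquad \nu\le\frac{1}{\omega_j(z_0+1)},\quad j=1,\dots,n.
\end{equation}
Since $H\ge1$, the measure of $\mathcal E$ is at most $\nu<1/N_0$. In particular, good times exist. Fix $i$ with $\|F_i\|>0$ and let $p$ be the point associated with $F_i$ in \eqref{eq-vis}.

\vspace{2mm}
\noindent\underline{Step 1:} the state dwells near $p$. We construct intervals $J_0\supseteq J_1\supseteq\dots\supseteq J_i$ such that, for $j\ge1$, $J_j$ has length $1/N_j$ and $|x_j-p_j|\le\eta$ at all good times in $J_j$.

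Suppose that $J_{j-1}$ is available. By \eqref{eq-b}, the phase $\tau_j$ makes at least one full turn during the first half of $J_{j-1}$. In this half, the times at which $\sin\tau_j\ge1/2$ thus form a set of measure at least $\frac{2\pi}{3\omega_j(z_0+1)}>\nu$, and one of them is good. At that time, \eqref{eq-e} gives
\[
\xi_j\ge\tfrac12A_j(z)-|\alpha_{j-1}|-4\delta .
\]
The right-hand side is at least $\eps/8$ if $j=1$ and, by \eqref{eq-tube}, at least $R$ if $j\ge2$. In both cases $\xi_j\ge p_j$. In the same way, $\xi_j\le p_j$ at another time in the first half of $J_{j-1}$. So $\xi_j(t')=p_j$ for some $t'$ in this half. The interval $J_j:=[t',t'+1/N_j]$ is contained in $J_{j-1}$ because $N_j\ge2N_{j-1}$. On $J_j$, the rate limit in \eqref{eq-ctrl} gives $|\xi_j-p_j|\le\ell_j(z_0+1)/N_j\le\eta/2$. At good times in $J_j$ we thus have $|x_j-p_j|\le\eta/2+2\delta\le\eta$, as required.

\vspace{2mm}
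\noindent\underline{Step 2:} integration of the $i$-th equation. By \eqref{eq-nu}, there are good times $t_1$ in the first quarter of $J_i$ and $t_2$ in its last quarter. Let $I:=[t_1,t_2]$ and $\Psi:=\int_{I\setminus\mathcal E}\psi_i\,dt$. Then
\[
\Psi\ge\frac{1}{2N_i}-\nu\ge\frac{3}{8N_i},\qquad \nu\le\frac{\kappa\Psi}{3}.
\]
By Step 1, $\bar x_i$ lies in the cube of \eqref{eq-vis} at all times in $I\setminus\mathcal E$. The continuous function $F_i$ does not vanish on this cube, so it has a constant sign there. On $\mathcal E$ we have $|F_i|\le\|F_i\|H$. Therefore
\[
\left|\int_IF_i\,dt\right|\ge\|F_i\|(\kappa\Psi-\nu)\ge\frac23\kappa\Psi\|F_i\|.
\]
On the other hand, $|x_i(t_2)-x_i(t_1)|\le2\eta$, and \eqref{eq-tube} gives $\int_I|x_{i+1}|dt\le\ell_i(z_0+1)/N_i+\nu\le\eta/2+\nu$. Since $\eta\le1$ and $\nu\le1/8$, integrating \eqref{eq-plant} over $I$ yields
\[
\left|\int_IF_i\,dt\right|\le3+D(\Psi+\nu)\le\left(8N_i+\frac43D\right)\Psi .
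\]
The two bounds give $\|F_i\|\le(12N_i+2D)/\kappa$, which also holds if $\|F_i\|=0$. As $1\le N_1\le\dots\le N_n$, we conclude that $\mu_i\le13N_i(1+D)/\kappa$.
\end{proof}

\vspace{2mm}
\begin{proof}[of Theorem \ref{thm-1}]
By causality, it is enough to consider bounded disturbances. In view of Lemma \ref{lem-drift}, only $i)$ remains to be proved. The closed loop is time-invariant and its initial state is arbitrary. We may thus restart the solution at time $t-T$ and set $d$ to zero after time $t$. It is then enough to show that $|y(T)|\le\eps+\gamma D$.

For $k=0,1,\dots$, let $I_k$ be the time interval on which $s\in[2k,2k+1]$. By \eqref{eq-ctrl},
\[
\zeta(t)\ge\int_0^t\exp\bigl(s(\sigma)-s(t)\bigr)W(\sigma)\,d\sigma .
\]
If $\int_{I_k}W\,dt\ge8$, then $\zeta\ge8\exp(-2)>1$ while $s\in[2k+1,2k+2]$, and $z$ increases by $1$ during that period. Since $z$ is bounded, there is a first index $k$ with $\int_{I_k}W\,dt<8$. For each $j\le k$, we have $z\ge j+1$ as soon as $s\ge2j$. The right endpoint of $I_k$ is therefore at most
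\[
\sum_{j=0}^k\frac{2}{G(j+1)}\le\frac T2\cdot\frac{\pi^2}{6}<T .
\]
Apply Lemma \ref{lem-test} with $J_0=I_k$. It provides a time $t_*<T$ at which $V\le2\delta+\delta/4$. Since $z$ and $B_i$ are non-decreasing, it also shows that $\mu_i\le B_i(z(t))(1+D)$ for all $i$ and all $t\ge t_*$. By Lemma \ref{lem-decay} $b)$, we get $V(t)\le4\delta(1+D)$ for all $t\ge t_*$. Finally, \eqref{eq-y} gives $|y(T)|\le\eps/2+5\delta+4\delta D\le\eps+\gamma D$.
\end{proof}

\section{Necessary conditions}\label{sec-nec}

Theorem \ref{thm-1} relies on a permanent oscillation and on Assumption \ref{ass-1}. We now show that neither can simply be removed, already for $n=1$. The results of this section concern all controllers in the sense of Definition \ref{def-controller}.

\subsection{Convergent outputs lead to late bursts}

\begin{proposition}[Late bursts]\label{prop-burst}
Let $F$ and $\varphi$ be locally Lipschitz, let $y^*<Y$, and assume that $\varphi>0$ on $[y^*,Y]$. Consider a controller in closed loop with
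\[
\dot y=F(y)+\lambda(y-y^*)\varphi(y)+u .
\]
Suppose that, for $\lambda=0$, some bounded solution satisfies $y(t)\to y^*$. Then, for every sufficiently large $\lambda$, there is a compact set of initial states from which $y$ takes the value $Y$ at arbitrarily late times.
\end{proposition}

\begin{proof}
The $\omega$-limit set of the given solution contains a bounded solution of the form $(y^*,w^*(t))$, which solves the closed-loop equations for every $\lambda$. Let $K$ be the compact set of points of $\Omega$ within distance $Y-y^*$ of the range of $w^*$. Let $L>0$ be a Lipschitz constant of $F+h$ and $g$ on $[y^*,Y]\times K$, and let $\underline\varphi$ and $\overline\varphi$ be the extreme values of $\varphi$ on $[y^*,Y]$. Take $\lambda\ge2L/\underline\varphi$, let $v:=y-y^*$, and start from $w(0)=w^*(0)$ and $v(0)\in(0,Y-y^*)$. As long as $|w-w^*|\le v\le Y-y^*$, we have
\[
|\dot w-\dot w^*|\le Lv\le(\lambda\underline\varphi-L)v\le\dot v\le(\lambda\overline\varphi+L)v .
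\]
Thus $|w-w^*|\le v-v(0)<v$, and these inequalities persist until $y=Y$. This value is reached in finite time, but not before $(\lambda\overline\varphi+L)^{-1}\ln\frac{Y-y^*}{v(0)}$. It remains to let $v(0)\to0$.
\end{proof}

For the plant $\dot y=\theta y+u$, a controller with bounded solutions therefore cannot achieve both exact regulation for one value of $\theta$ and uniform convergence to a fixed interval $[-\eps,\eps]$ for all $\theta$. In particular, $\eps=0$ is impossible in Theorem \ref{thm-1}. For the plant $\dot y=\theta_1+\theta_2y+u$, the proposition applies with any $y^*$. Under a controller that gives uniform convergence to $[-\eps,\eps]$ for all $(\theta_1,\theta_2)$, \emph{no} bounded solution can then have a convergent output.

\subsection{A characterization for scalar plants}

Consider now
\begin{equation}\label{eq-scalar}
\dot y=F(y)+u+d,\quad F\in\cF .
\end{equation}
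We first record that a controller needs some time to react.

\begin{fact}\label{fact-push}
Given a controller, a compact set $K\subseteq\Omega$ and $y_1<y_2$, let $K'$ be the set of points of $\Omega$ within distance $1$ of $K$. There is $P>0$, independent of $F$, with the following property. If $(y(t_0),w(t_0))\in[y_1,y_2]\times K$, and if $F(y)+d(t)\ge P$ for all $y\in[y_1,y_2]$ and all $t\ge t_0$, then the solution reaches $\{y_2\}\times K'$. The symmetric statement holds for downward motion.
\end{fact}

\begin{proof}
Let $C>0$ bound $|g|$ and $|h|$ on $[y_1,y_2]\times K'$ and take $P:=C+C(y_2-y_1)+1$. In this set, $\dot y\ge C(y_2-y_1)+1$. So $y$ reaches $y_2$ in a time less than $1/C$, during which $w$ moves by less than $1$.
\end{proof}

Applied to a late step disturbance, this shows that $\gamma=0$ is also impossible in Theorem \ref{thm-1}. For the next result, recall that $|F|$ is \emph{quasi-convex} if $|F(y)|\le\max\{|F(y_1)|,|F(y_2)|\}$ whenever $y_1\le y\le y_2$. This holds for every monotone $F$. We let $m_F(Y):=\max_{|y|\le Y}|F(y)|$.

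\begin{theorem}[Doubling is necessary and sufficient]\label{thm-2}
Let $\cF$ be a non-empty set of locally Lipschitz functions on $\R$, closed under multiplication by real constants, such that $|F|$ is quasi-convex for each $F\in\cF$. For the plant \eqref{eq-scalar}, the following are equivalent.
\begin{itemize}
\item[$i)$] For all $\eps,\gamma,T>0$ there is a controller under which, for all $F\in\cF$ and all bounded $d$, every solution is bounded and satisfies $|y(t)|\le\eps+\gamma\|d\|_\infty$ for all $t\ge T$.
\item[$ii)$] For every $\eps>0$ there are a controller and a function $\hat\gamma:\Rp\to\Rp$ with $\hat\gamma(0)\le\eps$ such that the closed loop is forward complete, its solutions are bounded when $F=0$ and $d=0$, and
\[
\limsup_{t\to+\infty}\ \sup_{\|d\|_\infty\le D}|y(t)|\le\hat\gamma(D)
\]
for each $F\in\cF$, each initial state and each $D\ge0$.
\item[$iii)$] For all $Y>\eps>0$ there is $C>0$ such that $m_F(Y)\le C\,m_F(\eps)$ for all $F\in\cF$.
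\end{itemize}
\end{theorem}

The bound in $ii)$ follows from any practical IOS estimate whose gain and offset are independent of $F$, however its transient term depends on $F$. Within this class of plants, a prescribed settling time thus requires nothing more than such estimates with arbitrarily small offset.

\vspace{2mm}
\begin{proof}[of Theorem \ref{thm-2}]
Clearly $i)$ implies $ii)$. Quasi-convexity implies that, for each $Y>0$,
\begin{equation}\label{eq-half}
|F|\ge m_F(Y)\quad\text{on all of }[Y,+\infty)\text{ or on all of }(-\infty,-Y].
\end{equation}

\noindent\underline{$iii)\Rightarrow i)$.} By $iii)$, there is a smooth $\psi\ge1$ with $|F|\le m_F(1)\psi$ for all $F\in\cF$. With this weight, and for $\eps\in(0,1]$, we have $\|F\|\le m_F(1)\le C\,m_F(\eps/2)$ with $C$ independent of $F$. By \eqref{eq-half}, $|F|\ge\|F\|/C$ on $[\eps/2,\eps]$ or on $[-\eps,-\eps/2]$. Since $\psi$ is bounded on $[-1,1]$, Assumption \ref{ass-1} holds. It remains to apply Theorem \ref{thm-1}, with the disturbance $d(t)/\psi(y(t))$.

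\vspace{2mm}
\noindent\underline{$ii)\Rightarrow iii)$.} Suppose that $iii)$ fails for some $Y>\eps>0$, and take the controller given by $ii)$ for $\eps/2$. For $F=0$ and $d=0$, a time shift provides a solution $(y^*(\cdot),w^*(\cdot))$ that stays in $[-\eps,\eps]\times K$, with $K$ compact. Let $P_0$ be a constant of Fact \ref{fact-push} for $K$, valid for upward motion on $[-\eps,Y]$ and for downward motion on $[-Y,\eps]$. Set $D:=P_0+1$ and pick $Y'>\max\{Y,\hat\gamma(D)\}$. Let $P_1$ be a constant of Fact \ref{fact-push} for $K'$, valid for upward motion on $[Y,Y']$ and for downward motion on $[-Y',-Y]$.

By scaling, there is $F\in\cF$ with $m_F(\eps)\le1$ and $m_F(Y)\ge P_1$. We treat the first alternative in \eqref{eq-half}, the other being symmetric. Changing the sign of $F$ if needed, we have $F\ge P_1$ on $[Y,+\infty)$. We also have $F\ge-1$ on $[-\eps,Y]$. Otherwise, a point with $F<-1$ would lie between the origin and a zero of $F$, contradicting quasi-convexity.

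Start from $(y^*(0),w^*(0))$ and let $t_0>0$ be arbitrary. Apply $d(t)=-F(y^*(t))$ for $t<t_0$ and $d(t)=D$ afterwards, so that $\|d\|_\infty\le D$. The solution coincides with $(y^*,w^*)$ up to time $t_0$. Two applications of Fact \ref{fact-push} show that $y$ then reaches $Y$, and subsequently $Y'$. As $t_0$ is arbitrary and $Y'>\hat\gamma(D)$, this contradicts $ii)$.
\end{proof}

\begin{example}[Nonlinear parameterizations]
For $F(y)=\theta_1\exp(\theta_2y)$ with $\theta_1\in\R$ and $\theta_2\in\Theta\subseteq\R$, the properties of Theorem \ref{thm-2} hold if and only if $\Theta$ is bounded. For $F(y)=\theta_1\tanh(\theta_2y+\theta_3)$ they hold with all three parameters unrestricted, because $m_F(Y)=|\theta_1|\tanh(|\theta_2|Y+|\theta_3|)$ is non-negative and concave in $Y\ge0$, which gives $C=Y/\eps$. They fail for $F(y)=\theta_1(y-\theta_2)^+$ with $(\theta_1,\theta_2)\in\R^2$.
\end{example}

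\section{Application to robust adaptive control}\label{sec-adaptive}

We turn to the parametric strict-feedback system
\begin{equation}\label{eq-param}
\dot x_i=x_{i+1}+\varphi_i(\bar x_i)^\top\theta+a_i(\bar x_i)^\top d,\quad i=1,\dots,n,\qquad y=x_1,
\end{equation}
where $x_{n+1}=u$, the maps $\varphi_i$ and $a_i$ are smooth and known, and $\theta\in\R^l$ and $d\in\R^m$ are unknown. Fix smooth weights $\psi_i\ge1$ that dominate the $1$-norms of $\varphi_i$ and $a_i$. Given constant vectors $\vartheta_1,\dots,\vartheta_n$, every solution of \eqref{eq-param} is a solution of \eqref{eq-plant} with $F_i=\varphi_i^\top\vartheta_i$ and with the disturbance
\begin{equation}\label{eq-equiv}
\tilde d_i:=\frac{\varphi_i^\top(\theta-\vartheta_i)+a_i^\top d}{\psi_i},\qquad|\tilde d_i|\le|\theta-\vartheta_i|+|d|,
\end{equation}
evaluated along that solution. We call \emph{slab} any set $\{\bar x_i\in\R^i:|x_1|\le\varrho\}$ with $\varrho>0$.

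\begin{proposition}[Visibility in finite dimension]\label{prop-fd}
Assumption \ref{ass-1} holds if each $\cF_i$ is a finite-dimensional vector space in which only the zero function vanishes on a slab.
\end{proposition}

\begin{proof}
Fix $\eps>0$ and $i$. By homogeneity, it suffices to consider the unit sphere of $(\cF_i,\|\cdot\|)$, which is compact. Each $F$ on this sphere is non-zero at some point $p$ with $|p_1|\le\eps$. Hence $|F|\ge2\kappa_F\psi_i$ on a cube centered at $p$, for some $\kappa_F\in(0,1]$. Every $\tilde F$ with $\|\tilde F-F\|<\kappa_F$ satisfies $|\tilde F|\ge\kappa_F\psi_i$ on the same cube. Finitely many such neighborhoods cover the sphere, which gives $R$, $\eta$ and $\kappa$.
\end{proof}

\begin{theorem}[Parameter-independent performance]\label{thm-3}
Assume that every function $\varphi_i^\top\vartheta$, $\vartheta\in\R^l$, that vanishes on a slab vanishes identically, as is the case when the $\varphi_i$ are real analytic. Then, for all $\eps,\gamma,T>0$, there is a controller of dimension $2n+2$ for \eqref{eq-param} such that, for all signals $\theta(\cdot)$ and $d(\cdot)$ and all initial states, the solution exists on $\Rp$ and satisfies \eqref{eq-main}. If $\theta(\cdot)$ and $d(\cdot)$ are bounded, then so are $x$, $w$ and $u$, and $\limsup_{t\to+\infty}|y(t)|\le\eps$.
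\end{theorem}

Thus, after a parameter jump of any size, the bound $\eps+\gamma\|d\|_\infty$ is recovered within time $T$. If $\theta(\cdot)$ is Lipschitz, then $|y(t)|\le\eps+\gamma(\|d\|_\infty+T\|\dot\theta\|_\infty)$ for all $t\ge T$, even when $\theta(\cdot)$ is unbounded.

\vspace{2mm}
\begin{proof}[of Theorem \ref{thm-3}]
By Proposition \ref{prop-fd}, Theorem \ref{thm-1} applies to $\cF_i:=\{\varphi_i^\top\vartheta:\vartheta\in\R^l\}$. Using \eqref{eq-equiv} with $\vartheta_i=0$, item $iii)$ excludes finite escape times and proves the last assertion. Using \eqref{eq-equiv} with all $\vartheta_i$ equal to an arbitrary $\vartheta$, item $i)$ gives $|y(t)|\le\eps+\gamma(\|d\|_{[t-T,t]}+\|\theta-\vartheta\|_{[t-T,t]})$. We conclude by taking the infimum over $\vartheta$.
\end{proof}

\begin{remark}
Known terms can be included, by replacing $x_{i+1}$ in \eqref{eq-param} with $f_i(\bar x_i)+c_i(\bar x_i)x_{i+1}$, where $f_i,c_i$ are smooth and $c_i$ never vanishes. The global triangular change of state and input $\tilde x_1:=x_1$, $\tilde x_{i+1}:=\sum_{j\le i}\frac{\partial\tilde x_i}{\partial x_j}(f_j+c_jx_{j+1})$ restores the form \eqref{eq-param} with the same output. The new regressors are analytic if the $f_i$, $c_i$ and $\varphi_i$ are.
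\end{remark}

The hypothesis of Theorem \ref{thm-3} cannot be dropped. Indeed, Theorem \ref{thm-2} rules out its conclusion for $\dot y=\theta\varphi(y)+u+d$ when $\varphi$ is smooth, non-decreasing, and zero exactly on $(-\infty,1]$. Uniformity for each $\theta$ can nevertheless be achieved with no hypothesis at all.

\begin{theorem}[Uniformity for every parameter value]\label{thm-4}
Let the $\varphi_i$ and $a_i$ be arbitrary smooth maps. For all $\eps,\gamma>0$, there are a controller for \eqref{eq-param} and a non-decreasing function $\tilde M$ such that, for every constant $\theta\in\R^l$, every bounded $d$ and every initial state, the solution is bounded, $\limsup_{t\to+\infty}|y(t)|\le\eps$, and
\begin{equation}\label{eq-ios}
\left(|y(t)|-\eps\right)^+\le\tilde M\bigl(|x(0)|+|w(0)|+|\theta|\bigr)\exp(-t)+\gamma(1+|\theta|)\|d\|_\infty,\quad\forall t\ge0 .
\end{equation}
\end{theorem}

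The proof follows the pattern of \cite[Theorem 1]{CKW}. Output dissipation makes the output small within a uniform time, and a second property prevents it from growing again. In \cite{CKW}, that property is the monotonicity of the dissipation rate where it is small. Here it is item $i)$ of Theorem \ref{thm-1}.

\vspace{2mm}
\begin{proof}[of Theorem \ref{thm-4}]
The subspace of all $\vartheta\in\R^l$ such that $\varphi_i^\top\vartheta$ vanishes on $\{|x_1|\le\varrho\}$ grows as $\varrho$ decreases. It is therefore equal to a fixed subspace $Z_i$ for all small $\varrho$. Reducing $\eps$ if needed, we may assume that this holds for all $\varrho\le\eps$ and all $i$. The spaces $\cF_i:=\{\varphi_i^\top\vartheta:\vartheta\in Z_i^\perp\}$ satisfy the hypothesis of Proposition \ref{prop-fd}. We use the controller of Theorem \ref{thm-1} with $(\eps,\gamma,T)$ replaced by $(\eps/4,\min\{\gamma,\eps/4\},4)$.

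Let $r\ge|x(0)|+|w(0)|+|\theta|$ and $D:=\|d\|_\infty$. We first use \eqref{eq-equiv} with $\vartheta_i=0$. Item $iii)$ gives boundedness and the asymptotic bound, and item $ii)$ gives
\begin{equation}\label{eq-pios}
\left(|y(t)|-\eps\right)^+\le V(x(0),w(0))\exp(-t)+\gamma(|\theta|+D).
\end{equation}
This implies \eqref{eq-ios} if $D\ge1$. Assume then that $D<1$. By item $iii)$, both $|\dot y|$ and $\int_0^{+\infty}(|y|-\eps/4)^+dt$ are bounded by some $C>0$ that depends on $r$ only. If $|y(t)|\ge\eps$, then $|y|\ge\eps/2$ on $[t,t+\sigma]$, where $\sigma:=\min\{1,\eps/(2C)\}$. Hence at most $4C/(\sigma\eps)$ of the intervals $[5k,5k+4]$, $k=0,1,\dots$, contain such a time $t$. So $|y|<\eps$ on one of them, with $5k\le T_r:=20C/(\sigma\eps)$.

We now use \eqref{eq-equiv} with $\vartheta_i$ the orthogonal projection of $\theta$ on $Z_i^\perp$. Then $|\tilde d|\le|d|$ whenever $|y|\le\eps$. If there were a first time $t>5k+4$ with $|y(t)|=\eps$, item $i)$ would give $|y(t)|\le\eps/4+\eps D/4<\eps$, a contradiction. The left-hand side of \eqref{eq-ios} thus vanishes for $t\ge T_r$. For $t\le T_r$, we conclude from \eqref{eq-pios} and $\gamma|\theta|\le\gamma r\exp(T_r)\exp(-t)$.
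\end{proof}

Consider finally the plant $\dot y=\theta y\varphi(y)+u+d$ of \cite[Section 4]{CKW}, and let $\eps$ denote the radius of the deadzone. The DADS loop studied there has equilibria with $y=0$. If $\varphi>0$ on $[0,\eps]$, Proposition \ref{prop-burst} shows that, for all large $\theta$, the output $(|y|-\eps)^+$ of this loop is not uniformly attractive, and hence not IOS. No refinement of the analysis can then extend the ranges found in \cite{CKW} to all $\theta$. With the controller of Theorem \ref{thm-4}, the same output satisfies \eqref{eq-ios} for every $\theta\in\R$ and every smooth $\varphi$. In particular, it is uniformly globally attractive and Lagrange stable when $d=0$. (The function $\tilde M$ need not be small for small plant states, so Lyapunov output stability is not asserted.) When $\varphi$ is analytic, Theorem \ref{thm-3} also makes the gain and the settling time independent of $\theta$.

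\section{Conclusion and perspectives}

For linearly parameterized strict-feedback systems with analytic regressors, the residual, the disturbance gain and the settling time can all be assigned independently of the size of the parameters, by a time-invariant controller that does not drift. In general, this requires the output to keep moving. For the scalar plants of Theorem \ref{thm-2}, it is possible exactly when the size of the uncertainty near the target controls its size on every bounded interval.

These results establish what is achievable, and the design has not been optimized. Its gains and frequencies grow rapidly with $z$ and $n$, and $x_2,\dots,x_n$ and $u$, although bounded, undergo large oscillations. The least control effort compatible with \eqref{eq-main} remains to be determined. We have also assumed exact state measurements and known input coefficients, and we do not know to what extent these assumptions can be relaxed, nor whether Theorem \ref{thm-2} has a counterpart for $n\ge2$.

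\end{document}
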